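# Replica sums on ultrametric trees, and their reduction to iterated Replica Fourier Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any replica sum of a product of Parisi matrices, whatever the graph along which they are contracted, is shown to be computable with the two-replica Fourier transform and pointwise products alone. The formulas have integer coefficients, independent of the box sizes and of the number of symmetry breaking steps. With three or more free replicas, there is one formula for each way these replicas branch. We find all multilinear identities between the two products involved, and a basis of $2^{d-1}$ connected invariants of degree $d$ for a Parisi order parameter with zero diagonal. We then determine which kernels of the mass operator are fixed by the values of a polynomial free energy on Parisi matrices. At a point with distinct overlap values and nonzero box sizes, they are the longitudinal kernel and one Replicon eigenvalue per level. All others can be changed at will, apart from the usual degeneracy at $n=0$.

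**Résumé.** Toute somme sur les répliques d'un produit de matrices de Parisi se calcule à l'aide de la seule transformée de Fourier à deux répliques et de produits ponctuels. À partir de trois répliques libres, la formule dépend de leur type de branchement. On donne les identités multilinéaires entre les deux produits, et une base des invariants du paramètre d'ordre. On détermine enfin, en un point générique, les noyaux de l'opérateur de masse que fixe une énergie libre polynomiale connue sur les seules matrices de Parisi.

---

In a phase with broken replica symmetry, a term of the Landau expansion is a sum over replicas of Parisi matrices placed on the lines of a graph. Two arrangements of lines are elementary. Lines in parallel multiply pointwise in the overlap. Lines in series multiply pointwise after the Replica Fourier Transform (RFT) of De Dominicis, Carlucci and Temesvári [1], a discrete form of the algebra of Mézard and Parisi [2]. These two rules dispose of the series-parallel graphs, and the tetrahedron is the first graph they miss. Beyond them, one has worked through the configurations of the tree, using transforms with passive overlaps. This was done for 4-replica matrices in [1, 3, 4] and extended toward a field theory in [5].

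Here we ask which replica sums can be evaluated with the two elementary rules alone. On an ultrametric tree, the answer is all of them.

After the definitions (section 1), we find every multilinear identity obeyed by the two products (section 2). We then reduce an arbitrary sum, with any number $m$ of free replicas (section 3). For $m\ge3$ the formula depends on how those replicas branch. Section 4 gives a basis for the invariants of a single order parameter. The reduction preserves a free energy on Parisi matrices, and section 5 determines exactly how much of the mass operator this fixes, at a point with distinct overlap values and nonzero box sizes. It also shows that, for any polynomial free energy, Dyson's equation is a recursion whose size does not grow with the number of steps.

The closest earlier work is in matroid theory, although it does not concern replicas. The polynomial attached to a graph in section 4 is Derksen's $\mathcal G$-invariant [6], whose span was found by Derksen and Fink [7]. Ferroni and Schröter [8, Appendix A] proved that direct sums of series-parallel matroids span the valuative group. Given Lemma 1 below, the existence of a reduction for $m\le2$ can also be deduced from their theorem. Our proof is independent. It uses piecewise polynomials on ordering sectors, a device familiar from [9]. What we add is the replica interpretation, the reduction for $m\geq3$, the complete list of identities with the two explicit bases, and the results on the mass operator.

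## 1. Replica sums

### 1.1 Two products

The $n=p_0$ replicas are divided into nested boxes of sizes $p_1,\dots,p_R$ and $p_{R+1}=1$. The overlap $\alpha\cap\beta$ is the largest $t$ such that $\alpha$ and $\beta$ share a box of size $p_t$. A *Parisi matrix* has entries $A_{\alpha\beta}=A_{\alpha\cap\beta}$.

The *step* $J_t$ has entries 1 for $\alpha\cap\beta\ge t$ and 0 otherwise. Thus $J_0$ is the matrix of ones and $J_{R+1}=I$. With $a_t=A_t-A_{t-1}$ and $A_{-1}=0$, write

$$A=\sum_{t=0}^{R+1}a_tJ_t,\qquad \widehat A_k=\sum_{t\ge k}p_ta_t,\qquad \check A_k=\sum_{t\ge k}a_t=A_{R+1}-A_{k-1}.\tag1$$

Here $\widehat A$ is the RFT, $\widehat A_0$ is the row sum and $\check A_0$ is the diagonal element. Both transforms vanish at $k=R+2$.

Besides the matrix product $AB$, we use the pointwise product in the form

$$(A\odot B)_{\alpha\beta}=A_{\alpha\alpha}B_{\alpha\beta}+B_{\alpha\alpha}A_{\alpha\beta}-A_{\alpha\beta}B_{\alpha\beta}.\tag2$$

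On steps,

$$J_sJ_t=p_{\max(s,t)}J_{\min(s,t)},\qquad J_s\odot J_t=J_{\min(s,t)}.\tag3$$

Hence

$$\widehat{(AB)}_k=\widehat A_k\widehat B_k,\qquad (A\odot B)^{\vee}_k=\check A_k\check B_k.\tag4$$

A *word* is an expression in which some matrices, each used once, are combined by these two products. By (4), it is evaluated by direct and inverse RFT's and pointwise multiplications. Expanded with (2), it is a combination of series-parallel graphs.

Put $A^{\ge k}=\sum_{t\ge k}a_tJ_t$ and $A^{<k}=A-A^{\ge k}$. By (3), truncating every argument of a word $W$ to $A^{\ge k}$ truncates $W$ in the same way. The truncation therefore acts as

$$\widehat W_j\mapsto\widehat W_{\max(j,k)},\qquad \check W_j\mapsto\check W_{\max(j,k)}.\tag5$$

### 1.2 Sums on a graph

Let $\Gamma$ be a graph whose lines $e=1,\dots,E$ carry Parisi matrices $A^e$. Loops and multiple lines are allowed. Choose $m\ge1$ *external* vertices, at least one in each component. The *$m$-replica sum* is

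$$Z_\Gamma(\alpha_1,\dots,\alpha_m)=\sum_{\text{internal replicas}}\ \prod_{e=(ij)}A^e_{\alpha_i\alpha_j}.\tag6$$

For $m=1$ it does not depend on $\alpha_1$, and the sum over all vertices is $nZ_\Gamma$.

By multilinearity it is enough to take $A^e=J_{t_e}$, as in the random cluster expansion [10]. Insert the lines in order of decreasing $t_e$, breaking ties arbitrarily. Call a line *closing* if its ends already lie in one cluster, *linking* if it joins two clusters that both contain an external vertex, and *free* otherwise. Let $u_{ij}$ be the level at which the external vertices $i,j$ become connected, with $u_{ij}=0$ if they never do.

**Lemma 1.** *For $A^e=J_{t_e}$,*

$$Z_\Gamma=\prod_{e\ \mathrm{free}}p_{t_e}\ \prod_{i<j}(J_{u_{ij}})_{\alpha_i\alpha_j}.\tag7$$

*Proof.* When $e$ is inserted, the earlier lines confine each cluster to one box of size $p_{t_e}$. A closing line therefore imposes nothing, and a linking line imposes a condition on external replicas only. These conditions make up the second product. The free lines form a forest with one external vertex in each tree. Summing from the leaves gives the first product. ∎

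For any graph $G$, let $z_G$ be the product of the one-replica sums of its components. On steps it is the product of $p_{t_e}$ over the non-closing lines. Inserting first the set $H$ of lines with $t_e\ge k$ gives

$$z_G(A)=\sum_H z_{G|H}(A^{\ge k})\,z_{G/H}(A^{<k}).\tag8$$

Here $G|H$ keeps only the lines of $H$, and $G/H$ contracts them.

### 1.3 Symbols

Equations (3) and (7) are polynomial in the $p_t$, and this defines their continuation to real box sizes. A polynomial is determined by its values on trees whose ratios $p_t/p_{t+1}$ run over any infinite set of integers. We may therefore verify identities either on such trees or in the range $0<p_0<\dots<p_{R+1}=1$. In that range we label a step by $x=p_t$, so that

$$J_xJ_y=\max(x,y)\,J_{\min(x,y)}.$$

For an ordering $w=(w_1,\dots,w_E)$ of the lines, the *sector* $w$ is the region $x_{w_1}>\dots>x_{w_E}$.

A *symbol* is a continuous function $f$ on $(0,1]^E$ which equals, on each sector $w$, an integer polynomial $f_w$ of degree at most one in each variable. It is *reduced* if no $f_w$ depends on the lowest variable $x_{w_E}$.

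By Lemma 1, the value of a one-replica sum on steps is a symbol. By (3) and induction, a word takes the value $f(x)J_{\min x}$, where $f$ is a reduced symbol. An identity among words holds on all trees exactly when it holds among their symbols.

## 2. The algebra of iterated RFT's

Both products are commutative and associative. They also satisfy

$$(AB)\odot C+(A\odot B)C=A\odot(BC)+A(B\odot C).\tag9$$

Indeed, on steps each side is $J_{\min x}$ times the sum of the two largest variables. Equation (9) says that every linear combination of the two products is associative, which is *linear compatibility* in the sense of [11].

**Theorem 1.**

(i) *Every reduced symbol on $E$ lines is an integer combination of symbols of words. The reduced symbols form a lattice of rank $E!$.*

(ii) *A basis consists of the words $U\odot(VA^e)$, where $e$ is the smallest label and $U,V$ are basis words on complementary subsets of the other lines. A factor is omitted when its subset is empty.*

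(iii) *Every linear relation among words that has constant coefficients and holds on all trees follows from commutativity, associativity and (9).*

### 2.1 A triangular family

Define $[C;A,B]=(CB)\odot A-(C\odot A)B$. On steps,

$$[J_c;J_a,J_b]=\big(\max(c,b)-\max(\min(c,a),b)\big)J_{\min(a,b,c)}=\big(c-\max(a,b)\big)_+J_{\min(a,b,c)}.\tag{10}$$

A place $i$ is a *descent* of $w$ if $w_i>w_{i+1}$. Call $w$ *good* if no two descents are consecutive and $E-1$ is not a descent. Call a place $i\le E-1$ *unpaired* if neither $i$ nor $i-1$ is a descent.

Let $w$ be good and let $S$ be a set of unpaired places. Start from $C_1=A^{w_1}$ and put

$$\begin{aligned}
C_{i+1}&=C_i\,A^{w_{i+1}} &&\text{if } i\in S,\\
C_{i+1}&=C_i\odot A^{w_{i+1}} &&\text{if } i\text{ is unpaired and } i\notin S,\\
C_{i+2}&=[C_i;A^{w_{i+1}},A^{w_{i+2}}] &&\text{if } i\text{ is a descent.}
\end{aligned}$$

The construction ends at $C_E$, an integer combination of words, which we call $\Omega_{w,S}$. On the sector $w$ its symbol is

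$$\prod_{i\ \mathrm{descent}}(x_{w_i}-x_{w_{i+1}})\ \prod_{i\in S}x_{w_i}.\tag{11}$$

Say that $v$ is *earlier* than $w$ if $v$ has the larger entry at the last place where they differ. This is a total order. We claim that $\Omega_{w,S}$ vanishes on all sectors earlier than $w$.

Suppose it does not vanish on a sector $v\ne w$. By (10), for each descent $i$ of $w$, the lines $w_1,\dots,w_i$ all precede $w_{i+1}$ in $v$. Let $j$ be the last place where $v$ and $w$ differ, and write $v_j=w_l$ with $l<j$. A descent $i$ with $l\le i<j$ would put $w_{i+1}$ beyond place $j$ in $v$. This is impossible, since those places are occupied by $w_{j+1},\dots,w_E$. Hence $v_j=w_l<\dots<w_j$, and $v$ is later than $w$.

### 2.2 Elimination

Let $f\ne0$ be a reduced symbol, and let $w$ be the earliest sector on which it does not vanish. Exchanging the two entries at a descent gives an earlier sector. By continuity, $f_w$ is therefore divisible by $x_{w_i}-x_{w_{i+1}}$ for every descent $i$.

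Since $f_w$ has degree at most one in each variable and does not contain $x_{w_E}$, the ordering $w$ is good. For the same reason, the quotient involves only the unpaired variables. So $f_w$ is an integer combination of the polynomials (11).

Subtracting the corresponding $\Omega_{w,S}$ leaves a reduced symbol that vanishes on $w$ and on all earlier sectors. After finitely many steps nothing remains. The $\Omega_{w,S}$ thus span the reduced symbols, and they are independent by triangularity.

Their number is $E!$, by a classical count [12] which we recall. Splitting $w$ at its smallest entry, and continuing on both sides, is a bijection onto increasing binary trees. The place $i$ is a descent exactly when $w_{i+1}$ has a left child. So $w$ is good exactly when no node has only a left child.

If $w$ is good and has $D$ descents, its tree has $E-1-2D$ nodes with one child. This is also the number of unpaired places. Choosing the side of each only child produces each of the $E!$ trees once. This proves (i).

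### 2.3 Completeness of the identities

Assume now only commutativity, associativity and (9). Write $X_AC=A\odot C$ and $Y_AC=AC$. Then

$$X_AX_B=X_{A\odot B},\qquad Y_AY_B=Y_{AB},\qquad Y_AX_B=-X_AY_B+X_{AB}+Y_{A\odot B}.\tag{12}$$

Any word is a string of such operators applied to $A^e$, where $e$ is its smallest label. Each rule in (12) shortens the string or moves a $Y$ to the right of an $X$. Every string therefore reduces to an integer combination of $1$, $X_U$, $Y_V$ and $X_UY_V$.

By induction, the words listed in (ii) span. Their number satisfies

$$b_E=\sum_j\binom{E-1}{j}b_jb_{E-1-j},\qquad b_0=1,$$

so $b_E=E!$. By (i), their symbols span a lattice of rank $E!$, and are therefore independent. This proves (ii) and (iii). ∎

## 3. Reduction of sums on a tree

Let $\mathcal T$ be a rooted binary tree with leaves $1,\dots,m$. The replicas $\alpha_1,\dots,\alpha_m$ are *of type $\mathcal T$* if its nodes carry levels $t_v$, nondecreasing away from the root, such that $\alpha_i\cap\alpha_j=t_v$ at the last common ancestor $v$ of $i$ and $j$. Every $m$-tuple has at least one type.

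**Theorem 2.** *Let $W$ run over the words in subsets of the lines of $\Gamma$.*

(i) *A one-replica sum is an integer polynomial in the numbers $\widehat W_0$ and $\check W_0$.*

(ii) *A two-replica sum is a linear combination of words, $J_0$ and $I$, with such polynomials as coefficients.*

(iii) *On replicas of type $\mathcal T$, an $m$-replica sum is an integer polynomial in the numbers $\widehat W_k$ and $\check W_k$, where $k=0$ or $k=t_v+1$ for a node $v$.*

*Each term uses each line once. The formulas depend only on $\Gamma$ and, in (iii), on $\mathcal T$. They hold for every $R$ and all box sizes, including $n=0$.*

### 3.1 One replica

Let $f$ be the symbol of the sum. Add a line $E+1$, and consider only the sectors in which it is lowest. There $f$ does not depend on the lowest variable, and exchanging entries at a descent stays among these sectors. The elimination of section 2.2 thus writes $f(x)J_{x_{E+1}}$, on these sectors, as an integer combination of words.

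Now set $A^{E+1}=J_0$. By (3),

$$WJ_0=\widehat W_0J_0,\qquad W\odot J_0=\check W_0J_0.$$

Each word becomes $J_0$ times a product of such numbers, which proves (i).

### 3.2 Two replicas

The form $(C,B)=\sum_\beta C_{\alpha\beta}B_{\alpha\beta}=(CB)^{\vee}_0$ is nondegenerate on Parisi matrices. For a test matrix $B$, the number $(Z_\Gamma,B)$ is a one-replica sum, so (i) applies to it.

In each resulting term, $B$ occurs in a single factor $\widehat W_0=(J_0,W)$ or $\check W_0=(I,W)$. The word $W$ is a string of operators applied to $B$. Move these operators to the left with

$$(C,UB)=(UC,B),\qquad (C,U\odot B)=\big(C\odot U-\check C_0U+(C,U)I,\ B\big),$$

the second of which follows from (2). Since $UI=U\odot I=U$, the result is $(Z',B)$, where $Z'$ has the form stated in (ii). Hence $Z_\Gamma=Z'$.

### 3.3 The $m$-replica tree

By (i) and (5), $z_G(A^{\ge k})$ is an integer polynomial in the $\widehat W_k,\check W_k$. The term $H=\emptyset$ of (8) is $z_G(A^{<k})$, and in every other term $G/H$ has fewer lines. By induction, $z_G(A^{<k})$ is an integer polynomial in the $\widehat W_0,\check W_0,\widehat W_k,\check W_k$.

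We prove (iii) by induction on $m$, the case $m=1$ being (i). Let the root of $\mathcal T$ have level $r$ and separate the leaves into $L$ and $L'$. Put $k=r+1$, and expand each line as $A^{\ge k}+A^{<k}$. Let $H$ be the set of lines that take the first part.

If $H$ connects $L$ to $L'$, the term vanishes by (7). Otherwise, sort the components of $\Gamma|H$ into three graphs: $H_L$, those meeting $L$; $H_{L'}$, those meeting $L'$; and $H_0$, the others. Let $\Gamma^\bullet$ be $\Gamma$ with all external vertices identified.

Any two external vertices not connected by $H$ have $u_{ij}\le r\le\alpha_i\cap\alpha_j$, so their condition in (7) is satisfied. A line outside $H$ is free exactly when it is non-closing in $\Gamma^\bullet/H$. Therefore

$$Z_\Gamma=\sum_{H\ \text{not connecting }L,L'}Z_{H_L}(A^{\ge k})\,Z_{H_{L'}}(A^{\ge k})\,z_{H_0}(A^{\ge k})\,z_{\Gamma^\bullet/H}(A^{<k}).\tag{13}$$

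The last two factors have just been treated. The first two have fewer external vertices, so the induction hypothesis applies to them. By (5), the truncation changes their index $0$ into $r+1$ and leaves each $t_v+1$ unchanged. ∎

## 4. Invariants of the order parameter

Now let all $d$ lines carry the same Parisi matrix $q=\sum a_tJ_t$. Define the *ladders* recursively: $q$ is a ladder, and if $W$ is one, so are $q\odot W$ and $qW$. There are $2^{d-1}$ ladders of degree $d$.

**Theorem 3.** *Consider the one-replica sums with $d$ lines equal to $q$, as functions of $q$ and of the tree. The $2^d$ numbers $\check W_0,\widehat W_0$, with $W$ a ladder of degree $d$, are a basis of their rational span. For $q$ with zero diagonal, the $2^{d-1}$ numbers $\widehat W_0$ are a basis, and they remain independent at $n=0$.*

*Proof.* Given a symbol $f$, rename $x_{w_i}$ as $y_i$ in $f_w$, and put $g(y)=\sum_wf_w$. The value of the corresponding sum is

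$$\sum_{t_1\ge\dots\ge t_d}c(t)\,a_{t_1}\cdots a_{t_d}\;g(p_{t_1},\dots,p_{t_d}),\tag{14}$$

where $1/c(t)$ is the product of the factorials of the multiplicities in $t$. This value depends only on $g$, and the terms with distinct levels determine $g$. Encode a monomial of $g$ as a string with the letter $Y$ at place $i$ if $y_i$ is present, and $X$ otherwise.

A word of degree $N$ gives a combination of strings $v$ of length $N-1$, since its lowest variable is absent. Multiply it by $q$, with letter $\ell=X$ for $\odot$ and $\ell=Y$ for the matrix product. If the new line takes one of the first $N$ places, it inserts $\ell$ there. If it takes the last place, the former lowest line receives $\ell$. Thus

$$v\mapsto(\Sigma+1)(v\ell),$$

where $\Sigma$ reinserts the last letter of a string at each of its $N$ places and adds the results.

The operator $\Sigma$ is the top-to-random shuffle, whose spectrum is known [13]. Here is the short argument. Let $\Sigma_j$ be the sum over all ways of choosing $j$ distinct places in order and moving their letters to the end. Then $\Sigma_1$ is the transpose of $\Sigma$, and

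$$\Sigma_1\Sigma_j=\Sigma_{j+1}+j\Sigma_j,\qquad \Sigma_{N+1}=0.$$

Hence $\prod_{j=0}^N(\Sigma-j)=0$, and $\Sigma+1$ is invertible.

By induction, the ladders of degree $d$ give a basis of the strings of length $d-1$. Forming $\check W_0$ or $\widehat W_0$ appends $X$ or $Y$. This proves the first statement.

Multiplication by the diagonal $\check q_0$ inserts $X$ at all places. If $v$ is empty or ends in $Y$, it sends $vX^j$ to $(j+1)vX^{j+1}$ plus strings with only $j$ final $X$'s. When $\check q_0=0$, all strings ending in $X$ can therefore be eliminated.

Finally, at $n=0$ a string ending in $Y$ gives a sum (14) that does not contain $a_0$. The condition $\check q_0=0$ only fixes $a_0$, so these strings remain independent. ∎

As an example, put $Q_{\alpha\beta}=q_{\alpha\beta}^2$ and $\langle A\rangle=\operatorname{tr}A/n$. For every Parisi matrix $q$, the tetrahedron is

$$\begin{aligned}\frac1n\sum_{\alpha\beta\gamma\delta}q_{\alpha\beta}q_{\alpha\gamma}q_{\alpha\delta}q_{\beta\gamma}q_{\beta\delta}q_{\gamma\delta}={}&4\sum_\beta q_{\alpha\beta}(qq)_{\alpha\beta}(qQ)_{\alpha\beta}-\sum_\beta Q_{\alpha\beta}(qq)^2_{\alpha\beta}\\&-\langle qqQQ\rangle-2\langle qq\rangle\langle qqQ\rangle+\langle qq\rangle^3.\end{aligned}\tag{15}$$

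To check it, count the 720 orderings of each graph according to the places of its non-closing lines. This gives the coefficients of $g$:

| graph | $y_1y_2y_3$ | $y_1y_2y_4$ | $y_1y_2y_5$ | $y_1y_3y_4$ | $y_1y_3y_5$ |
|---|---|---|---|---|---|
| tetrahedron | 576 | 144 | 0 | 0 | 0 |
| $\sum q\,(qq)(qQ)$ | 468 | 164 | 40 | 40 | 8 |
| $\sum Q\,(qq)^2$ | 432 | 160 | 80 | 32 | 16 |
| $\langle qqQQ\rangle$ | 432 | 160 | 32 | 80 | 16 |
| $\langle qq\rangle\langle qqQ\rangle$ | 360 | 192 | 72 | 72 | 24 |
| $\langle qq\rangle^3$ | 288 | 192 | 96 | 96 | 48 |

## 5. Kernels of the mass operator

A *Landau polynomial* $F$ is a real linear combination of complete sums over graphs, not necessarily connected. All lines carry a symmetric matrix $q$ with zero diagonal, and the coefficients do not depend on $n$. We do not impose the sign symmetry of the zero-field Ising model.

At a Parisi matrix, the mass operator $M^{\alpha\beta;\gamma\delta}=\partial^2F/\partial q_{\alpha\beta}\partial q_{\gamma\delta}$ is a combination of 4-replica sums with lines $q$ and $I$, multiplied by complete sums. We recall its decomposition into kernels, from [1] and [4, eqs. (85), (86)].

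Put $\Delta_r=J_r-J_{r+1}$, $P_0=J_0/n$ and $P_k=J_k/p_k-J_{k-1}/p_{k-1}$. Put also $P^r_{r+1}=J_{r+1}/p_{r+1}$, and $P_k^r=P_k$ for $k>r+1$. Then

$$\begin{aligned}M^{\alpha\beta;\gamma\delta}={}&\sum_r\sum_{k,l>r}K^{r;r}_{k;l}\,(\Delta_r)_{\alpha\beta}\big[(P^r_k)_{\alpha\gamma}(P^r_l)_{\beta\delta}+(P^r_k)_{\alpha\delta}(P^r_l)_{\beta\gamma}\big]\\&+\frac14\sum_{r,s,k}K^{r;s}_k\,(\Delta_r)_{\alpha\beta}(\Delta_s)_{\gamma\delta}\big[(P_k)_{\alpha\gamma}+(P_k)_{\alpha\delta}+(P_k)_{\beta\gamma}+(P_k)_{\beta\delta}\big].\end{aligned}\tag{16}$$

Here $0\le r,s\le R$ and $k,l\le R+1$. The Replicon eigenvalues $K^{r;r}_{k;l}$ are double RFT's of the entries of $M$, and are symmetric in $k,l$. The longitudinal-anomalous (LA) kernels are symmetric in $r,s$, and are given by

$$K_k^{r;s}=\sum_{t\ge k}p_t\,2^{[t>r]+[t>s]}\big(M^{r;s}_t-M^{r;s}_{t-1}\big).\tag{17}$$

In (17), $M_t^{r;s}$ is the entry with direct overlaps $r,s$ and cross-overlap $t$, and a square bracket is 1 or 0 as its condition holds or fails. By Lemma 1, all the kernels are polynomials in the $p_t$ and $q_t$.

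For a fluctuation $\phi$, let $\phi^r$ be its restriction to $\alpha\cap\beta=r$, and let $h^r_\alpha=\sum_\beta\phi^r_{\alpha\beta}$. By (16), the second order term of $F(q+\phi)$ is

$$\frac14\sum K^{r;r}_{k;l}\operatorname{tr}\big(\phi^rP^r_k\phi^rP^r_l\big)+\frac18\sum K_k^{r;s}\;h^r\!\cdot P_kh^s.\tag{18}$$

On trees with all ratios at least 4, this form determines the kernels.

Call $F$ *null* if it vanishes on every Parisi matrix with zero diagonal, on every tree. The difference between a polynomial and its series-parallel reduction is null.

**Theorem 4.** *Let $n$ be real and $p_1,\dots,p_R$ nonzero reals. Let $q$ be a Parisi matrix with zero diagonal and distinct values $q_0,\dots,q_R$. Symmetric arrays $K^{r;r}_{k;l}$, $K_k^{r;s}$ are the kernels at $q$ of a null polynomial if and only if*

$$K^{r;r}_{r+1;r+1}=0\quad\text{and}\quad K_0^{r;s}=0\qquad\text{for all }r,s,\tag{19}$$

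*together with $K_1^{r;s}=0$ when $n=0$. The polynomial can be chosen to contain only series-parallel graphs.*

### 5.1 The kernels that are fixed

This direction is the familiar test by an additional symmetry breaking step. Take a tree with composite integer ratios, and refine it by one more box size between $p_r$ and $p_{r+1}$. Let $\phi$ be a Parisi matrix of the refined tree with zero diagonal. If $F$ is null, then $F(q+\epsilon\phi)=0$, so (18) vanishes.

For such $\phi$, each $h^s$ is a constant vector, and $\phi^sP_l=0$ for $l>s+1$. Hence

$$\frac14\sum_sK^{s;s}_{s+1;s+1}\operatorname{tr}(\phi^s)^2+\frac n8\sum_{s,s'}K_0^{s;s'}h^sh^{s'}=0.$$

The refinement allows $\phi=\phi^r\ne0$ with $h^r=0$, which gives $K^{r;r}_{r+1;r+1}=0$. Once this is known for every $r$, arbitrary values of the $h^s$ give $K_0=0$.

These are polynomial identities, so (19) holds for all box sizes. By (17), $K_0^{r;s}-K_1^{r;s}=nM_0^{r;s}$, which gives the extra condition at $n=0$.

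The gradient of a null polynomial also vanishes at $q$. Indeed, it is a Parisi matrix orthogonal to every Parisi fluctuation.

### 5.2 The R-sector

Since the $q_s$ are distinct, any Parisi matrix is the value at $q$ of a matrix function with constant diagonal and with off-diagonal entries polynomial in $q_{\alpha\beta}$. By Hermite interpolation, there is also such a function $\Phi^r$, with zero diagonal, for which

$$\Phi^r(q+\phi)=\phi^r+O(\phi^2).$$

Let $B$ be such a function with value $J_{r+1}$ at $q$. Form the defect of (9), using (2) for matrices that are not of Parisi form:

$$D=(\Phi^rB)\odot B+(\Phi^r\odot B)B-\Phi^r\odot(BB)-\Phi^r(B\odot B).$$

It vanishes at every Parisi matrix of every tree.

To first order near $q$, we may replace $\Phi^r$ by $\phi^r$ and $B$ by $J_{r+1}$. Both $\phi^r$ and $\phi^rJ_{r+1}$ are supported on $\alpha\cap\beta=r$, so the product $\odot\,J_{r+1}$ leaves them unchanged. This gives

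$$D=\phi^rJ_{r+1}-p_{r+1}\phi^r+O(\phi^2)=-p_{r+1}\sum_{l>r+1}\phi^rP_l+O(\phi^2).$$

Let $U,V$ be matrix functions whose values at $q$ are combinations of the steps $J_t$ with $t>r$. Then $\operatorname{tr}(D^TUDV)$ is null, and its second order term is

$$p_{r+1}^2\sum_{k>r}\ \sum_{l>r+1}\widehat U_k\widehat V_l\operatorname{tr}\big(\phi^rP_k^r\phi^rP_l^r\big).\tag{20}$$

Comparison with (18) gives its kernels as polynomials in the $p_t$, hence for real box sizes too. The LA kernels vanish.

Since $p_1,\dots,p_{R+1}$ are nonzero, the numbers $\widehat U_k,\widehat V_l$ with $k,l>r$ can be prescribed freely. Linear combinations of these polynomials therefore give arbitrary Replicon eigenvalues, except at $k=l=r+1$.

### 5.3 The A-sector

The row sums $H^r_\alpha=\sum_\beta\Phi^r_{\alpha\beta}$ do not depend on $\alpha$ at a Parisi matrix. For any matrix function $U$ as above, now with value $\sum_t u_tJ_t$ at $q$, the polynomial

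$$\sum_{\alpha\gamma}U_{\alpha\gamma}(H^r_\alpha-H^r_\gamma)(H^s_\alpha-H^s_\gamma)$$

is therefore null. Its second order term is

$$2\sum_k(\widehat U_0-\widehat U_k)\;h^r\!\cdot P_kh^s.\tag{21}$$

Its Replicon kernels vanish. The numbers $\widehat U_0-\widehat U_k=\sum_{t<k}p_tu_t$ can be prescribed freely for $k\ge1$ if $n\ne0$, and for $k\ge2$ if $n=0$. This gives all the remaining kernels.

The graphs used here and in section 5.2 are series-parallel, which completes the proof of Theorem 4. ∎

Two consequences follow at any point satisfying the hypotheses of Theorem 4.

(i) Free energies that agree on all Parisi matrices can have different stability. Every Replicon eigenvalue other than the $K^{r;r}_{r+1;r+1}$ can be given either sign without moving the stationary point.

(ii) Every Landau polynomial can be replaced by a series-parallel one with the same values on all Parisi matrices and the same full mass operator at $q$. One first reduces it by Theorem 2, then corrects the kernels by Theorem 4. The degree of the correction may depend on $R$.

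### 5.4 The Dyson equation

In [1], the LA Dyson equation amounts to inverting, for each $k$, a matrix of the form $\Lambda_k(r)\,\delta^{\rm Kr}_{r;s}+K_k^{r;s}\omega_s$, with known weights $\omega_s$. It was solved for kernels depending only on $\min(r,s)$, as recalled in [1], or only on $\max(r,s)$ [14]. Theorem 2 shows that a structure of this kind is always present.

**Corollary.** *For a Landau polynomial of degree at most $d$, there is a number $N$, depending only on $d$, such that at every Parisi matrix and for each $k$,*

$$K_k^{r;s}=\sum_{i=1}^Nu_i(r)\,v_i(s)\qquad(r<s)\tag{22}$$

*for suitable functions $u_i,v_i$.*

*Proof.* Represent $M_t^{r;s}$ by replicas with $\alpha\cap\beta=r$, $\alpha\cap\gamma=t$ and $\gamma\cap\delta=s$, the other overlaps being the minima along the chain $\beta,\alpha,\gamma,\delta$. In each of the ranges $t\le r$, $r<t\le s$ and $t>s$, these replicas have a fixed type, with node levels $r,s,t$.

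By Theorem 2(iii), $M_t^{r;s}$ is in each range a sum of products of one-variable functions of $r$, $s$ and $t$. The number of products is bounded in terms of $d$.

Insert this in (17), absorb $[t\ge k]$ into the functions of $t$, and treat $t=r+1$ and $t=s+1$ separately. Each remaining sum over $t$ is a function of $r$, a function of $s$, or a difference of two such functions. This gives (22). ∎

In row $r$ of the Dyson equation, the unknowns $\psi_s$ with $s\ne r$ then enter only through the partial sums

$$\sum_{s<r}u_i(s)\,\omega_s\psi_s\qquad\text{and}\qquad\sum_{s>r}v_i(s)\,\omega_s\psi_s.$$

The equation is thus a first order recursion for $2N$ quantities, however large $R$ may be.

## 6. Conclusion

To evaluate a replica sum on an arbitrary graph, one may proceed as follows.

(i) For each branching type of the external replicas, reduce the sum to one-replica sums by (13) and (8).

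(ii) Obtain their symbols from Lemma 1, and expand them in words by the elimination of section 2.2.

(iii) Evaluate the words by the RFT and pointwise products.

The first two steps are done once for each graph. Their length can grow rapidly with the number of lines, but they involve neither $R$ nor the box sizes. The last step takes a number of operations linear in $R$.

By (16), a 4-replica propagator is itself a combination of products of Parisi matrices. The same rules therefore perform the replica sums in every loop diagram of the spin glass. They leave the sums over the labels of the kernels and the integrals over ordinary momenta, which we have not treated.
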